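\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Q}{\mathcal{Q}}

\title{Coresets for Vertical Federated Learning without VC Theory:\\ An Elementary Proof for Regression and $k$-Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang, Li, Sun and Zhao (2022) showed that parties holding different features of a dataset can build coresets for regularized linear regression and $k$-means with communication independent of the number of points. Their proof rests on the Feldman--Langberg framework, and hence on the theory of relative approximations for range spaces. We give a short, self-contained proof for the same algorithms under the same assumptions. It recovers their bound for $k$-means with no extra logarithm, and replaces a $d^2$ by $d$ for regression. The main step lists the possible positions of a center in quadtree order and cuts the list into intervals of small weight. The only outside tools are the Chernoff bound and two volume estimates.
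\end{abstract}

\section{Introduction}

In vertical federated learning (VFL), each of $T$ parties holds some of the $d$ features of the same $n$ points. Even the loss of one point cannot be evaluated locally, so it is useful to agree first on a \emph{coreset}: a small weighted sample that preserves the loss of every model. Huang, Li, Sun and Zhao~\cite{HLSZ} achieved this with a distributed sampling scheme. Their main theorem \cite[Theorem 5.2]{HLSZ} concerns $k$-means. Suppose that one party sees all squared pairwise distances up to a factor $\tau$, and that the parties compute local $\alpha$-approximate clusterings. Then
\[
m=O\bigl(\eps^{-2}\alpha\tau kT\,(dk\log(\alpha\tau kT)+\log(1/\delta))\bigr)
\]
samples form an $\eps$-coreset with probability $1-\delta$, using $O(mT)$ communication. This result and its regression counterpart \cite[Theorem 4.2]{HLSZ} are derived from a general guarantee for the scheme \cite[Theorem 3.1]{HLSZ}.

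The hard part is to make one sample work for all center sets at once. In \cite{HLSZ} this is quoted from \cite{FL,BFL}. A full proof along those lines converts the weighted losses into a range space, bounds its combinatorial dimension, and applies the theorem of Li, Long and Srinivasan~\cite{LLS}. We ask:
\begin{quote}
\emph{Can the same guarantee be obtained directly from the Chernoff bound, with no loss in any parameter?}
\end{quote}

\paragraph{Our contribution.} We prove all three theorems in this way.
\begin{enumerate}
\item We partition the normalized $k$-means losses explicitly into $\eta^{-O(dk)}$ classes, each lying between two functions whose means differ by at most $\eta$. The number of classes does not depend on $n$, so one chained union bound finishes the analysis (Section~\ref{sec:unified}). This partition is the new ingredient.
\item For regression, a volume bound supplies the partition (Sections~\ref{sec:unified} and~\ref{sec:vrlr}).
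\item For $k$-means, we bound the sensitivities by averaging one triangle inequality (Section~\ref{sec:vkmc}). This replaces the lifted solution and projected dataset of \cite[Appendix F]{HLSZ}.
\end{enumerate}
The communication lower bounds and robust coresets of \cite{HLSZ} are separate results, which we do not treat.

\subsection{More related works}

\paragraph{Sensitivity sampling.} The method is due to Langberg and Schulman~\cite{LS}, and its range-space analysis was developed in \cite{FL,BFL,FSS}. The simplest proof we know of the underlying theorem of \cite{LLS} is by Csik\'os and Mustafa~\cite{CM}. It has three parts: iterated subsampling to remove the dependence on $n$, a packing lemma, and chaining. We keep only the chaining. We also need neither the conversion to ranges nor a dimension bound.

The dimension bound is a delicate point. As Bachem, Lucic and Krause~\cite[Section 2.6]{BLK} explain, passing to $k$-fold intersections of halfspaces gives pseudo-dimension $O(dk\log k)$ rather than $O(dk)$. For such intersections the logarithm is necessary when $d\ge4$~\cite{CKM}. Inserting this bound into the general framework costs an extra factor $\log k$. Our proof gives the size stated in \cite{HLSZ} without that factor.

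\paragraph{Smaller coresets.} Bansal et al.~\cite{BCPSS} obtain nearly optimal $k$-means coresets from a different sampling distribution, through a longer analysis of Gaussian processes. Hu et al.~\cite{HHLX} use a geometric cover for doubling metrics whose logarithmic size has a $k\log n$ term, and remove that term by adding size-reduction stages to their algorithm. Shit et al.~\cite{SCKC} improve VFL regression coresets with new algorithms. Matrix concentration~\cite{Tropp} also gives sharper regression bounds than ours, so we claim no new size record there.

\paragraph{Origins of the tools.} Chaining with upper and lower brackets is classical~\cite{Oss}. Lemma~\ref{lem:sample} is an elementary bounded case, close in form to the chaining in \cite{CM}. The depth-first order of a quadtree is the familiar Z-order; see \cite{CHJ}. Cutting a line into intervals of small mass is the usual proof of the Glivenko--Cantelli theorem. Multiscale grids and the separate treatment of expensive solutions are common in work on coresets~\cite{HM,BCPSS}. Our sensitivity bound for $k$-means adapts the centralized averaging argument of \cite[Lemma 2.2]{BLK}. The one for regression is the leverage-score calculation of \cite{HLSZ}.

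\section{Problem Formulation/Model}

\paragraph{The model.} Each point $x_i\in\R^d$, $i\in[n]$, is split into nonempty groups of coordinates $x_i^{(1)},\dots,x_i^{(T)}$. Party $j$ holds the matrix $X^{(j)}$ with rows $x_i^{(j)}$. For regression, party $T$ also holds the labels $y\in\R^n$. The parties talk only to a server, and sending one number costs one unit.

\paragraph{The two objectives.} In vertical regularized linear regression (VRLR), a \emph{query} is a vector $\theta\in\R^d$, and
\[
\ell_i(\theta)=(x_i^\top\theta-y_i)^2,\qquad \cost(\theta)=\sum_i\ell_i(\theta)+R(\theta),
\]
where $R\ge0$ is arbitrary. In vertical $k$-means clustering (VKMC), a query is a set $C\subset\R^d$ of $k$ centers, and
\[
\ell_i(C)=d(x_i,C)^2=\min_{c\in C}\|x_i-c\|^2,\qquad \cost(C)=\sum_i\ell_i(C).
\]
A coreset retains the regularizer exactly, so one definition covers both problems.

\begin{definition}[\textbf{Coreset}]
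A multiset $S$ of indices with weights $w(i)\ge0$ is an \emph{$\eps$-coreset} if every query $q$ satisfies
\[
\Bigl|\sum_{i\in S}w(i)\ell_i(q)-\sum_{i\in[n]}\ell_i(q)\Bigr|\le\eps\,\cost(q).
\]
\end{definition}

Repeated indices can be merged by adding their weights. All constants in $O(\cdot)$ are absolute. As usual, a factor $\log z$ in a sample bound is read as at least a positive constant, and below we write it as $\log(2z)$.

\section{A Unified Analysis of VFL Coresets via Brackets}\label{sec:unified}

Suppose that party $j$ has computed scores $g_i^{(j)}\ge0$. Put $g_i=\sum_jg_i^{(j)}$, $\G^{(j)}=\sum_ig_i^{(j)}$ and $\G=\sum_ig_i$. The scheme of \cite{HLSZ} has three rounds.

\paragraph{Algorithm DIS \cite[Algorithm 1]{HLSZ}.}
\begin{enumerate}
\item The parties report $\G^{(j)}$. The server draws $m$ parties independently with probabilities $\G^{(j)}/\G$, and tells each party how often it was drawn.
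\item For each of its draws, party $j$ independently picks an index $i$ with probability $g_i^{(j)}/\G^{(j)}$. The server collects these indices into a multiset $S$ and broadcasts it.
\item The parties report their scores on $S$. Each occurrence of $i$ receives weight $w(i)=\G/(mg_i)$.
\end{enumerate}

\begin{theorem}[\textbf{Guarantee for DIS}]\label{thm:dis}
Let $\eps,\delta\in(0,1)$. Let $D=d$ for VRLR and $D=dk$ for VKMC. Suppose that $\Gamma:=\zeta\G\ge1$ and
\begin{equation}\label{eq:sens}
\ell_i(q)\le\zeta g_i\,\cost(q)\qquad\text{for all $i\in[n]$ and all queries $q$.}
\end{equation}
Then $m=O\bigl(\eps^{-2}\Gamma(D\log(2\Gamma)+\log(1/\delta))\bigr)$ samples suffice for DIS to return an $\eps$-coreset with probability at least $1-\delta$. The communication is $O(mT)$.
\end{theorem}

The sensitivity gap $\zeta$ of \cite[Theorem 3.1]{HLSZ} satisfies \eqref{eq:sens} by definition. It also has $\zeta\G\ge1$, because sensitivities sum to at least one. So Theorem~\ref{thm:dis} contains that theorem.

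The proof is in Appendix~\ref{app:dis}. For $k$-means the idea is as follows. Once $\cost(C)$ is roughly fixed, \eqref{eq:sens} says that $x_i$ only cares about centers in a known ball around it. To know its loss approximately, it suffices to locate these centers among $\eta^{-O(d)}$ dyadic cubes. Different points use cubes of very different sizes, but in quadtree order all the cubes are intervals. Thus each point sees a center through a step function on a line, with few jumps. We cut the line so that a random point rarely has a jump inside any given piece, and classify $C$ by the pieces containing its centers.

\section{Coresets for VRLR}\label{sec:vrlr}

Let the columns of $U^{(j)}$ be an orthonormal basis for the column space of $X^{(j)}$, or of $[X^{(T)},y]$ when $j=T$. Write $u_i^{(j)}$ for its $i$th row. Algorithm 2 of \cite{HLSZ} runs DIS with
\begin{equation}\label{eq:greg}
g_i^{(j)}=\|u_i^{(j)}\|^2+1/n.
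\end{equation}

\begin{assumption}[\cite{HLSZ}]\label{ass:reg}
The matrix $U=[U^{(1)},\dots,U^{(T)}]$ satisfies $\sigma_{\min}(U)\ge\gamma$ for some $\gamma\in(0,1]$.
\end{assumption}

\begin{theorem}[\textbf{Regression}]\label{thm:reg}
Let $\eps,\delta\in(0,1)$. Under Assumption~\ref{ass:reg}, DIS with scores \eqref{eq:greg} and
\[
m=O\bigl(\eps^{-2}\gamma^{-2}d\,(d\log(2\gamma^{-2}d)+\log(1/\delta))\bigr)
\]
returns an $\eps$-coreset for VRLR with probability at least $1-\delta$, using $O(mT)$ communication.
\end{theorem}

This implies \cite[Theorem 4.2]{HLSZ}, which has $d^2$ in place of the $d$ before the first logarithm. The proof is in Appendix~\ref{app:reg}.

\section{Coresets for VKMC}\label{sec:vkmc}

In Algorithm 3 of \cite{HLSZ}, party $j$ computes an $\alpha$-approximate $k$-means solution for its own coordinates and assigns each point to a nearest center. Suppressing $j$, let $B_i\subseteq[n]$ be the cluster containing $i$, let $\rho_i$ be the distance from $x_i^{(j)}$ to its center, and let $\Delta=\sum_i\rho_i^2$. The algorithm runs DIS with
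\begin{equation}\label{eq:gkm}
g_i^{(j)}=\frac{\alpha}{\Delta}\Bigl(\rho_i^2+\frac1{|B_i|}\sum_{i'\in B_i}\rho_{i'}^2\Bigr)+\frac{2\alpha}{|B_i|}.
\end{equation}
If $\Delta=0$, the first term is taken to be zero.

\begin{assumption}[\cite{HLSZ}]\label{ass:km}
For some $\tau\ge1$ and some party $t$, all $i,i'\in[n]$ satisfy $\|x_i-x_{i'}\|^2\le\tau\|x_i^{(t)}-x_{i'}^{(t)}\|^2$.
\end{assumption}

\begin{theorem}[\textbf{$k$-means}; {\cite[Theorem 5.2]{HLSZ}}]\label{thm:km}
Let $\eps,\delta\in(0,1)$. Under Assumption~\ref{ass:km}, DIS with scores \eqref{eq:gkm} and
\[
m=O\bigl(\eps^{-2}\alpha\tau kT\,(dk\log(2\alpha\tau kT)+\log(1/\delta))\bigr)
\]
returns an $\eps$-coreset for VKMC with probability at least $1-\delta$, using $O(mT)$ communication.
\end{theorem}

The proof, in Appendix~\ref{app:km}, compares each point with the other points in its cluster at party $t$.

\section{Conclusion and Future Directions}

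The coreset guarantees of \cite{HLSZ} follow from an explicit partition of the queries and a union bound. For $k$-means, the partition uses only the sensitivity inequality and the nesting of dyadic cubes. It would be interesting to find equally direct partitions when the centers are lines or subspaces.

\appendix

\section{Proof of Theorem~\ref{thm:dis}}\label{app:dis}

Fix a probability vector $p$ on $[n]$. For $f:[n]\to\R$, let $\E f=\sum_ip_if(i)$, and let $\hE f$ be the average of $f$ over $m$ independent draws from $p$. The \emph{width} of a class $H$ of functions is
\[
\E\Bigl[\sup_{h\in H}h-\inf_{h\in H}h\Bigr],
\]
where the supremum and infimum are pointwise. We use three textbook facts.
\begin{itemize}
\item[(F1)] If $0\le f\le1$, $\E f\le\mu$ and $0<a\le\mu$, then $\Pr[|\hE f-\E f|>a]\le2e^{-ma^2/(3\mu)}$. This is the Chernoff bound, or Bernstein's inequality with variance at most $\mu$.
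\item[(F2)] For $0<\eta\le1$, the unit ball of a $b$-dimensional normed space can be partitioned into at most $(3/\eta)^b$ sets of diameter at most $2\eta$.
\item[(F3)] The Euclidean unit ball in $\R^d$ has volume at most $(2\pi e/d)^{d/2}$.
\end{itemize}

\subsection{From partitions to sampling}

\begin{lemma}[\textbf{Chained union bound}]\label{lem:sample}
Let $\Gamma\ge1$ and $\eps,\delta\in(0,1)$. Let $F$ be a family of functions $f:[n]\to[0,1]$ with $\E f\le1/\Gamma$. Suppose that for every $\eta\in(0,1/2]$, $F$ has a partition into at most $\eta^{-V}$ classes of width at most $\eta$. If
\[
m\ge24\eps^{-2}\Gamma\bigl(V\ln(8\Gamma)+\ln(3/\delta)\bigr),
\]
then with probability at least $1-\delta$, every $f\in F$ satisfies $|\hE f-\E f|\le2\eps/\Gamma$.
\end{lemma}

\begin{proof}
For $j\ge1$, let level $j$ be the common refinement of the partitions for $\eta=8^{-1}/\Gamma,\dots,8^{-j}/\Gamma$. It has at most $(8\Gamma)^{Vj(j+1)/2}\le(8\Gamma)^{V2^j}$ classes. Let $f_j$ and $\bar f_j$ be the infimum and supremum of the level-$j$ class of $f$, and put $f_0=0$. The two functions
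\[
f_j-f_{j-1}\qquad\text{and}\qquad \bar f_j-f_j
\]
depend only on that class, take values in $[0,1]$, and have mean at most $\mu_j=8^{1-j}/\Gamma$.

Let $J\ge1$ be the least integer with $4^{-J}\le\eps$, and put $a_j=2^{-j}\eps/\Gamma$. For $j\le J$ we have $a_j/\mu_j=4^j\eps/8<1$, so (F1) applies. The probability that one of these functions, at some level $j\le J$, has $|\hE-\E|>a_j$ is therefore at most
\[
\sum_{j\ge1}4(8\Gamma)^{V2^j}\exp\Bigl(-\frac{m\eps^22^j}{24\Gamma}\Bigr)\le4\sum_{j\ge1}(\delta/3)^{2^j}\le\delta.
\]
Suppose that this does not happen. Telescoping gives $|\hE f_J-\E f_J|\le\sum_ja_j\le\eps/\Gamma$. Moreover, $0\le f-f_J\le\bar f_J-f_J$. So $\E(f-f_J)$ and $\hE(f-f_J)$ both lie between $0$ and $8^{-J}/\Gamma+a_J\le\eps/\Gamma$. Adding the two errors proves the lemma.
\end{proof}

\subsection{Partitioning the center sets}

Throughout this subsection, $\eta\in(0,1/2]$ and $C$ ranges over sets of $k$ centers.

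\begin{lemma}[\textbf{Fixed radii}]\label{lem:radii}
For any $r_1,\dots,r_n>0$, the functions $\varphi_C(i)=\min\{1,d(x_i,C)/r_i\}$ can be partitioned into $\eta^{-O(dk)}$ classes of width at most $2\eta$.
\end{lemma}

\begin{proof}
\emph{Cubes.} A dyadic cube is a set $2^a(z+[0,1)^d)$ with $a\in\mathbb Z$ and $z\in\mathbb Z^d$. Let $\Q_i$ consist of the dyadic cubes with diameter in $(\eta r_i/2,\eta r_i]$ that meet the ball of radius $r_i$ about $x_i$. They are disjoint, have side at least $\eta r_i/(2\sqrt d)$, and lie in the ball of radius $2r_i$. By (F3),
\[
|\Q_i|\le K:=(17/\eta)^d.
\]
The function $c\mapsto\min\{1,\|x_i-c\|/r_i\}$ varies by at most $\eta$ on each cube of $\Q_i$, and equals $1$ outside their union.

\emph{Order.} Any two dyadic cubes are nested or disjoint. Hence the cubes of $\bigcup_i\Q_i$, together with the root $\R^d$, form a finite tree under inclusion. The \emph{cell} of a node is the node minus its children, and the cells (some possibly empty) partition $\R^d$. List them in depth-first order. Every cube is then the union of a run of consecutive cells.

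Say that $i$ \emph{marks} a gap between consecutive cells if the run of some cube of $\Q_i$ begins or ends there. Give each gap the weight $\sum p_i$, summed over the indices that mark it. Each index marks at most $2K$ gaps, so the total weight is at most $2K$.

\emph{Blocks.} For each cell, let $W$ be the total weight of the gaps before it. Merge the cells with the same value of $\lfloor kW/\eta\rfloor$ into a \emph{block}. There are $N\le3kK/\eta$ blocks, each a run of cells, and the gaps inside any one block have total weight less than $\eta/k$. Classify $C$ by the multiset of blocks containing its $k$ centers. The number of classes is at most
\[
\binom{N+k}{k}\le\Bigl(\frac{e(N+k)}{k}\Bigr)^k\le\Bigl(\frac{4eK}{\eta}\Bigr)^k=\eta^{-O(dk)}.
\]

\emph{Width.} Fix a class. The indices that mark a gap inside one of its blocks have total probability at most $\eta$, so they contribute at most $\eta$ to the width. For any other $i$, each of these blocks lies in one cube of $\Q_i$ or misses them all. Then $\varphi_C(i)=\min_{c\in C}\min\{1,\|x_i-c\|/r_i\}$ varies by at most $\eta$ over the class.
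\end{proof}

\begin{lemma}[\textbf{Normalized distances}]\label{lem:norm}
Let $s_1,\dots,s_n>0$ satisfy $d(x_i,C)^2\le s_i\,\cost(C)$ for all $i$ and $C$. Then the functions
\[
h_C(i)=\frac{d(x_i,C)}{\sqrt{s_i\,\cost(C)}}\in[0,1]\qquad(\cost(C)>0)
\]
can be partitioned into $\eta^{-O(dk)}$ classes of width at most $6\eta$.
\end{lemma}

\begin{proof}
Let $C^*$ be an optimal center set, with cost $\OPT$, and let $c_i^*\in C^*$ be nearest to $x_i$. The hypothesis at $C^*$ gives $\|x_i-c_i^*\|^2\le s_i\OPT$. We split the queries according to $\lambda=\sqrt{\OPT/\cost(C)}\in[0,1]$.

\emph{Case $\lambda\le\eta$.} Replacing $x_i$ by $c_i^*$ in the numerator changes $h_C(i)$ by at most $\lambda\le\eta$. The new function has supremum norm at most $2$. It belongs to the space of functions $i\mapsto\psi(c_i^*)/\sqrt{s_i}$ with $\psi:C^*\to\R$, which has dimension at most $k$ and does not depend on $C$. By (F2), these queries fall into at most $(3/\eta)^k$ classes, on each of which $h_C(i)$ varies by at most $4\eta+2\eta$ for every $i$.

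\emph{Case $\lambda>\eta$.} Round $\lambda$ down to a multiple $\lambda'$ of $\eta^2$. Then $\lambda'$ takes at most $\eta^{-2}$ values, and $1-\eta\le\lambda'/\lambda\le1$. Fix $\lambda'$ and set $r_i=\sqrt{s_i\OPT}/\lambda'>0$. Since $d(x_i,C)/r_i=(\lambda'/\lambda)h_C(i)\le1$, we have $\varphi_C\le h_C\le\varphi_C+\eta$. Lemma~\ref{lem:radii} thus gives $\eta^{-O(dk)}$ classes of width at most $3\eta$ for each $\lambda'$.
\end{proof}

\subsection{Completing the proof}

\begin{proof}[Proof of Theorem~\ref{thm:dis}]
The three rounds send $2T$, $m+mT$ and $mT$ numbers. Each of the $m$ independent two-stage draws returns $i$ with probability
\[
p_i=\sum_{j:\,\G^{(j)}>0}\frac{\G^{(j)}}{\G}\cdot\frac{g_i^{(j)}}{\G^{(j)}}=\frac{g_i}{\G}.
\]
An index with $g_i=0$ is never drawn and always has loss zero by \eqref{eq:sens}, so we discard it. Queries of cost zero are preserved exactly. For every other query, put $s_i=\zeta g_i=\Gamma p_i$ and $f_q(i)=\ell_i(q)/(s_i\,\cost(q))\in[0,1]$. Then
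\begin{equation}\label{eq:means}
\E f_q=\frac{\sum_i\ell_i(q)}{\Gamma\,\cost(q)}\le\frac1\Gamma,\qquad
\hE f_q=\frac{\sum_{i\in S}w(i)\ell_i(q)}{\Gamma\,\cost(q)}.
\end{equation}

For VKMC, $f_C=h_C^2$ with $h_C$ as in Lemma~\ref{lem:norm}. For VRLR, $f_\theta=h_\theta^2$ with $h_\theta(i)=(x_i^\top\theta-y_i)/\sqrt{s_i\,\cost(\theta)}$. The functions $h_\theta$ lie in the supremum-norm unit ball of a fixed space of dimension at most $d+1$, so (F2) applies to them.

Squaring on $[-1,1]$ at most doubles widths. In both problems, the functions $f_q$ therefore split into $\eta^{-O(D)}$ classes of width at most $12\eta$. Replacing $\eta$ by $\eta/12\ge\eta^5$ gives the hypothesis of Lemma~\ref{lem:sample} with $V=O(D)$. Apply that lemma with $\eps/2$. By \eqref{eq:means}, its conclusion is the coreset property.
\end{proof}

\section{Proof of Theorem~\ref{thm:reg}}\label{app:reg}

\begin{proof}
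Fix $\theta$. The vector of residuals $x_i^\top\theta-y_i$ lies in the column space of $U$, so it equals $Uv$ for some $v\perp\ker U$. Let $u_i$ be the $i$th row of $U$. Then $\|u_i\|^2\le g_i$, and Cauchy--Schwarz gives
\[
\ell_i(\theta)=(u_i^\top v)^2\le g_i\|v\|^2\le\gamma^{-2}g_i\|Uv\|^2\le\gamma^{-2}g_i\,\cost(\theta).
\]
So \eqref{eq:sens} holds with $\zeta=\gamma^{-2}$. The matrix $U$ has at most $d+1$ columns, all of unit length, and $T\le d$. Hence $1\le\G\le d+1+T\le3d$. Theorem~\ref{thm:dis} now applies with $1\le\Gamma\le3\gamma^{-2}d$.
\end{proof}

\section{Proof of Theorem~\ref{thm:km}}\label{app:km}

\begin{proof}
Let $B_i$, $\rho_i$ and $\Delta$ refer to the party $t$ of Assumption~\ref{ass:km}, and fix $C$. Projecting the data and $C$ onto the coordinates of party $t$ does not increase distances, so $\Delta\le\alpha\,\cost(C)$. If $i'\in B_i$, then $x_i^{(t)}$ and $x_{i'}^{(t)}$ share a center, and therefore
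\[
d(x_i,C)^2\le2d(x_{i'},C)^2+2\tau\|x_i^{(t)}-x_{i'}^{(t)}\|^2\le2d(x_{i'},C)^2+4\tau(\rho_i^2+\rho_{i'}^2).
\]
Averaging over $i'\in B_i$, and then using $\Delta\le\alpha\,\cost(C)$, gives
\[
\ell_i(C)\le\frac{2\,\cost(C)}{|B_i|}+4\tau\Bigl(\rho_i^2+\frac1{|B_i|}\sum_{i'\in B_i}\rho_{i'}^2\Bigr)\le4\tau g_i^{(t)}\cost(C)\le4\tau g_i\,\cost(C).
\]
This includes the case $\Delta=0$, where every $\rho_i$ vanishes. So \eqref{eq:sens} holds with $\zeta=4\tau$. Summing \eqref{eq:gkm} cluster by cluster gives $2\alpha\le\G^{(j)}\le2\alpha+2\alpha k$ for every party. Theorem~\ref{thm:dis} now applies with $1\le\Gamma\le16\alpha\tau kT$.
\end{proof}

\end{document}
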